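# Optimizing F-Measures: Only the Positives Need to Generalize

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning to maximize an F-measure usually restrict the classifier class on both positive and negative examples. We ask what can be learned when nothing is assumed about the negatives. For i.i.d. data, fixed $\beta$ and any countable class, we give a learner whose $F_\beta$ regret is of the order of the uniform deviation of recall, plus $m^{-1/2}$, where $m$ is the expected number of positives. The class may have infinite VC dimension, and empirical maximization over it may fail. When the distribution of the positives is known, we show that learning uniformly over the negatives, at every class prior, is possible exactly when a one-sided Glivenko–Cantelli property holds on the positives. If, in addition, the prior is small and all classifiers share some easy positives and an easy negative, the one-sided deviation gives the minimax regret up to a factor $\ln m$ and an additive $m^{-1/2}$. For convex sets in dimension $D\ge4$, with rare positives uniform on a ball and arbitrary negatives, the minimax regret has order $m^{-2/(D+1)}$.

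## 1. Introduction

F-measures are used when one class is to be picked out from a background, as in retrieval and information extraction. The two classes then have different characters. The positives share a topic or a type, and it can be reasonable to assume something about their distribution. The negatives are everything else.

Ye et al. (2012) distinguished two ways of optimizing F-measures. Empirical utility maximization (EUM) chooses an *instance classifier* from a class $\Theta$ by its training score. The decision-theoretic approach uses a *set classifier*, which sees all test inputs before labeling them. They proved that EUM is consistent when $\Theta$ has finite VC dimension, and that the two approaches agree asymptotically when the distribution is known. Later work gave reductions to cost-sensitive classification (Parambath et al., 2014; Koyejo et al., 2014), a comparison of the approaches for other metrics (Dembczyński et al., 2017), and minimax rates for smooth conditional probabilities (Chzhen, 2019). For related losses, Aghbalou et al. (2023) gave bounds in terms of the size of the rare class, and Mathiasen et al. (2026) gave an optimal agnostic learner. Both results are for VC or VC-type classes. Bounds for learning from positive and unlabeled data also include the complexity of the class under the whole input distribution (Niu et al., 2016). None of these bounds covers a class that is simple on the positives and unrestricted on the negatives.

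Three earlier characterizations are close in spirit to ours. Benedek & Itai (1991) characterized learnability when the whole input distribution is fixed. One-sided uniform convergence characterizes the nontrivial consistency of empirical risk minimization (Vapnik, 1995, Chapter 2). Gollakota et al. (2023) characterized testable learning by Rademacher complexity. We fix only one class-conditional distribution, allow every learner, and require success for every choice of the other. To our knowledge this problem has not been solved before.

In Section 2, we show that the complexity of $\Theta$ on the negatives need not be paid for, although EUM does pay for it. We then characterize the classes that can be learned against arbitrary negatives when the positive distribution is known. Under an anchoring condition, we also give nearly matching rates for each class and each positive distribution.

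In Section 3, we give the learner. It starts from a set classifier, which labels the test inputs negative and runs EUM. It then converts this into an instance classifier.

In Section 4, we apply the results to convex sets. We also give a learnable class whose class of complements is not learnable.

## 2. Theoretical Analysis

Examples $(x,y)\in X\times\{0,1\}$ are i.i.d. from $P$. Let $\pi=P(Y=1)\in(0,1)$, and let $Q$ be the distribution of $X$ given $Y=1$. We identify a classifier with the set that it labels positive, so $Q(\theta)$ is the recall of $\theta$. Fix $\beta\in(0,\infty)$ and write $b=\beta^2$. For $h:X\to[0,1]$, let $p_{11}(h)=\mathrm E[Yh(X)]$, $p_1(h)=\mathrm E[h(X)]$ and

$$F_\beta(h)=\frac{(1+b)\,p_{11}(h)}{b\pi+p_1(h)}.$$

The class $\Theta$ is nonempty and countable, and learners are assumed measurable. Let $F^*=\sup_{\theta\in\Theta}F_\beta(\theta)$. The *regret* of a classifier $h$, which need not be in $\Theta$, is $\mathrm{reg}(h)=(F^*-F_\beta(h))_+$.

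For a training set of size $n$, let $m=n\pi$ and $k=\lceil m\rceil$. Let $Q_j$ be the empirical measure of $j$ independent draws from $Q$, and define

$$\Delta_j^-=\mathrm E\sup_{\theta\in\Theta}\big(Q(\theta)-Q_j(\theta)\big)_+,\qquad \Delta_j^+=\mathrm E\sup_{\theta\in\Theta}\big(Q_j(\theta)-Q(\theta)\big)_+ .$$

These measure how far a sample of positives can understate and overstate recall. Neither involves the negatives. Both are nonincreasing in $j$, because $Q_{j+1}$ is the average of its leave-one-out measures.

The positive constants $c$ and $C$ may change from line to line. They depend only on $\beta$ unless stated otherwise. Proofs are in the appendix.

### 2.1. Learning with Arbitrary Negatives

Algorithm 1 in Section 3 needs no knowledge of $P$. It has a second version for the case where $Q$ is known.

**Theorem 1.** *For any $\Theta$, $P$, $n$ and $\eta\in(0,1)$, with probability at least $1-\eta$ the output $\hat h$ of Algorithm 1 satisfies*

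$$\mathrm{reg}(\hat h)\le C\left(\Delta_k^-+\Delta_k^++\sqrt{\frac{\ln(2/\eta)}{m}}\right).$$

*For the version that is given $Q$, the term $\Delta_k^+$ can be omitted.*

The algorithm does not depend on $\eta$, so integrating the tail gives the same bound for the expected regret, with last term $m^{-1/2}$. If $\Theta$ has VC dimension $d$ on the support of $Q$, both deviations are $O(\sqrt{d/k})$. Our interest is in classes of infinite VC dimension, where EUM can have no such guarantee.

**Theorem 2.** *There are a class $\Theta$ of halfspaces and a distribution $Q$ with $\Delta_j^-=\Delta_j^+=0$ for all $j$, such that the following holds for every $n$ and $\pi$. Any learner that outputs a member of $\Theta$ has worst-case expected regret, over negative distributions, at least*

$$\frac{1-\pi}{1-\pi+2(1+b)\pi}.$$

### 2.2. A Characterization of Learnability

Fix $\Theta$ and $Q$, and define the minimax regret

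$$R(n,\pi)=\inf_{\text{learners}}\ \sup_{P(X\mid Y=0)}\ \mathrm E\,\mathrm{reg}(\hat h).$$

The learners may be randomized, may output any classifier, and may know $\Theta$, $Q$ and $\pi$.

**Theorem 3.** *For any $\Theta$ and $Q$, the following are equivalent.*

*(a) $\Delta_j^-\to0$ as $j\to\infty$.*

*(b) $\sup\{R(n,\pi):n\pi\ge M\}\to0$ as $M\to\infty$.*

*(c) For each $\pi$, $R(n,\pi)\to0$ as $n\to\infty$.*

*Moreover, if $\Delta_j^-\to\Delta>0$, then $R(n,\pi)\ge c\Delta^2$ for all $n$ when $\pi=\Delta/(\Delta+4b)$.*

Thus the only obstruction is the ability of a classifier to keep a large recall while avoiding much of a large sample from $Q$. An adversary can use such a sample as the support of the negatives.

### 2.3. Minimax Rates

We say that $(\Theta,Q)$ has an *anchor of mass* $\alpha>0$ if two conditions hold. First, some set $A$ with $Q(A)=\alpha$ is contained in every $\theta\in\Theta$. Second, some point $z$ with $Q(\{z\})=0$ belongs to no $\theta\in\Theta$. In words, some positives and one negative are easy for the whole class. Constants in this subsection may also depend on $\alpha$.

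**Theorem 4.** *Suppose $(\Theta,Q)$ has an anchor of mass $\alpha$. There is $\pi_0=\pi_0(\beta,\alpha)>0$ such that, whenever $\pi\le\pi_0$ and $m\ge2$,*

$$\frac{\Delta_k^-+m^{-1/2}}{C\ln m}\ \le\ R(n,\pi)+m^{-1/2}\ \le\ C\big(\Delta_k^-+m^{-1/2}\big).$$

The theorem holds for each pair $(\Theta,Q)$ separately, with no regularity assumption on entropy.

The lower bound has two parts. The first is a local Fano argument in the manner of Yang & Barron (1999). Call a family *$r$-separated* if $Q(\theta\triangle\theta')>r$ for all distinct members. Let $H(r)$ be the logarithm of the largest size of an $r$-separated subset of $\Theta$.

**Lemma 5.** *Under the conditions of Theorem 4, there is $C_0\ge1$ such that, for any $\epsilon\ge R(n,\pi)+m^{-1/2}$ and $C_0\epsilon\le r\le1$, we have $H(r)\le Cm\epsilon^2/r$.*

Entropy alone cannot give Theorem 4, because classifiers that are close under $Q$ can differ greatly on a sample. The second part turns a learner into a sample compression scheme, in the sense of Littlestone & Warmuth (1986), for these differences.

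## 3. Algorithms

Let $\ell=\lfloor n/4\rfloor$, and take disjoint blocks $S_1,S_2,S_3$ of the training set, of sizes $\ell,2\ell,\ell$. Write $S_2=((x_i,y_i))_{i\le2\ell}$. Let $V_t$ be the multiset $\{x_1,\dots,x_t\}$. Let $p_{11,t}$ and $p_{1,t}$ be the empirical versions of $p_{11}$ and $p_1$ on the first $t$ examples of $S_2$.

In the lemmas below, $u\ge1$, $\lambda=\sqrt{u/m}$ and $\varepsilon=\Delta_k^-+\Delta_k^++\lambda$, with $\Delta_k^+$ omitted if $Q$ is given. We assume $\varepsilon\le c_0$ for a sufficiently small $c_0(\beta)\le1/9$.

### 3.1. A Set Classifier

The denominator of an F-measure uses the number of predicted positives. A set classifier can count this on the test inputs, so it need not estimate it.

Let $\hat\pi$ be the fraction of positives in $S_1$. Let $\hat p_{11}(\theta)$ be the empirical version of $p_{11}(\theta)$ on $S_1$, or $\hat\pi Q(\theta)$ if $Q$ is given. For a finite multiset $V$, let $p_{1,V}(\theta)$ be the fraction of $V$ in $\theta$, and put

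$$\Phi_V(\theta)=\frac{\hat p_{11}(\theta)}{b\hat\pi+p_{1,V}(\theta)}.$$

Let $\theta_V$ maximize $\Phi_V$ over $\Theta$ to within $1/n$, by a fixed rule that ignores the order of $V$. If $\hat\pi=0$, it is arbitrary.

When $Q$ is unknown, this is a weighted EUM problem. Keep the positives of $S_1$ with weight $1/\ell$, and add the points of $V$ as negatives with weight $1/|V|$. The F-measure on these data is $(1+b)\Phi_V/(1+\Phi_V)$.

Treating unlabeled points as negatives is familiar from Liu et al. (2002) and Blanchard et al. (2010). Including the test points to retain exchangeability is the idea of conformal prediction (Vovk et al., 2005), and Marandon et al. (2024) use it for novelty detection.

**Lemma 6.** *With probability at least $1-Ce^{-u}$, for all $\ell<t\le2\ell$,*

$$(1+b)\,p_{11,t}(\theta_{V_t})\ \ge\ (F^*-C\varepsilon)\big(b\pi+p_{1,t}(\theta_{V_t})\big).$$

Thus $\theta_V$ does well on $V$ itself, whose labels it has not seen. It may do badly on new inputs.

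### 3.2. From a Set Classifier to an Instance Classifier

To label a new point, we add it to $V$ and apply the set classifier. The result is generally not a member of $\Theta$.

---

**Algorithm 1** Learn a classifier competing with $\Theta$

1. Compute $\hat\pi$ and $\hat p_{11}$ from $S_1$.
2. For $t=\ell+1,\dots,2\ell$, define $h_t(x)=\theta_{V_{t-1}\cup\{x\}}(x)$, using multiset union.
3. Define the score function $f=\ell^{-1}\sum_t h_t$.
4. Return the classifier $\mathrm I(f\ge j/\ell)$, $1\le j\le\ell$, with the highest empirical $F_\beta$ on $S_3$.

---

Evaluating $f$ at a point takes $\ell$ maximizations over $\Theta$. Predicting by exchangeability goes back to Haussler et al. (1994). Averaging over a suffix, analyzed with a forward and a reverse martingale, is due to Aden-Ali et al. (2023). Zou (2026) also finishes with a threshold chosen on held-out data.

Let $\bar p_{11}$ and $\bar p_1$ be the averages of $p_{11,t}(\theta_{V_t})$ and $p_{1,t}(\theta_{V_t})$ over $\ell<t\le2\ell$.

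**Lemma 7.** *With probability at least $1-4e^{-u}$,*

$$p_{11}(f)\ge e^{-\lambda}\bar p_{11}-16\lambda\pi,\qquad p_1(f)\le e^{\lambda}\bar p_1+32\lambda\pi .$$

**Lemma 8.** *With probability at least $1-Ce^{-u}$, the output satisfies $F_\beta(\hat h)\ge F_\beta(f)-C\lambda$.*

## 4. Examples

### 4.1. Convex Sets

Closed convex sets in $\mathbb R^D$ have infinite VC dimension for $D\ge2$, and negatives placed on a sphere can be shattered. We run Algorithm 1 on the polytopes with rational vertices, and measure regret against all closed convex sets.

**Corollary 9.** *Let $Q$ have a bounded density supported on the unit ball of $\mathbb R^D$. For arbitrary negatives, Algorithm 1 has expected regret $O(m^{-1/2})$ if $D=2$, and $O(m^{-2/(D+1)})$ if $D\ge4$. If $D\ge4$ and $Q$ is uniform on the ball, then $R(n,\pi)\ge cm^{-2/(D+1)}$ for all sufficiently small $\pi$ and large $m$. Constants depend on $\beta$, $D$ and the density bound.*

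For comparison, one could replace each convex set by an inner approximation from a finite family and apply a union bound. That argument gives only $m^{-2/(D+3)}$.

### 4.2. A Class and Its Complements

Let $Q$ be uniform on $[0,1]$. Let $\Theta$ contain, for every $j\ge1$, the unions of at most $j$ rational intervals with total length at most $1/j$.

Members with $j>J$ have recall below $1/J$, and the others form a class of VC dimension at most $2J$. Hence $\Delta_k^-\le 1/J+C\sqrt{J/k}$ for every $J$, so $\Delta_k^-=O(k^{-1/3})$. By Theorem 3, this class is learnable when $Q$ is known.

The complement of a member can avoid any finite sample while having recall arbitrarily close to one. The class of complements therefore has $\Delta_k^-=1$ for all $k$, and it is not learnable. Yet the two classes have the same VC dimension, covering numbers and Rademacher complexities. None of these quantities can characterize learnability in our setting.

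## 5. Conclusion

We showed that F-measure learning needs uniform convergence only on the positives, provided the learner may leave the class. When the positive distribution is known, one side of this convergence is necessary and sufficient. For anchored classes and small priors, it nearly determines the rate.

Several questions remain. We do not know whether the logarithm in Theorem 4 is needed, or which quantity gives the rate without an anchor. When $Q$ is only known to lie in a given family, Theorem 1 gives a sufficient condition, but we have no characterization. Finally, our learner is efficient only relative to an EUM oracle.

## Appendix. Proofs

We first prove the lemmas of Section 3. The standard inequalities used below can be found in Boucheron et al. (2013).

**Three preliminary bounds.** Since $\lambda\le1/9$, we have $m\ge81$, $\ell\ge n/8$ and $u/(\lambda\ell)\le8\lambda\pi$.

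Let $W_i\in[0,1]$ be an adapted sequence with conditional means $\mu_i$. By convexity, the exponentials of $\sum_i[\lambda W_i-(e^\lambda-1)\mu_i]$ and $\sum_i[(1-e^{-\lambda})\mu_i-\lambda W_i]$ are supermartingales. By Ville's inequality, each of the following holds for all $t$ with probability at least $1-e^{-u}$:

$$\lambda\sum_{i\le t}W_i\le(e^\lambda-1)\sum_{i\le t}\mu_i+u,\qquad (1-e^{-\lambda})\sum_{i\le t}\mu_i\le\lambda\sum_{i\le t}W_i+u.\tag{1}$$

In particular, let $\hat p_t$ be the frequency of a fixed event of probability $p$ in the first $t$ examples of a block. With probability at least $1-2e^{-u}$,

$$|\hat p_t-p|\le\lambda(p+8\pi)\quad\text{for all }\ell\le t\le2\ell.\tag{2}$$

Next, with probability at least $1-3e^{-u}$,

$$p_{11}(\theta)-p_{11,t}(\theta)\le C\pi(\Delta_k^-+\lambda)\quad\text{for all }\theta\in\Theta,\ \ell\le t\le2\ell.\tag{3}$$

To see this, let $Z_1,Z_2,\dots$ be the successive positive inputs, extended to an infinite i.i.d. sequence. Let $n_t$ be the number of positives among the first $t$ examples. By (2), $|n_t-t\pi|\le9\lambda\pi t$, so $n_t\le k$.

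The process $\psi_j=j\sup_\theta(Q(\theta)-Q_j(\theta))_+$ is a submartingale. The bounded differences inequality gives $\mathrm E e^{s(\psi_k-\mathrm E\psi_k)}\le e^{s^2k/8}$. Doob's inequality then gives $\max_{j\le k}\psi_j\le k\Delta_k^-+\sqrt{ku/2}$ with probability at least $1-e^{-u}$. Since

$$t\big(p_{11}(\theta)-p_{11,t}(\theta)\big)\le|t\pi-n_t|+\psi_{n_t},$$

(3) follows. The same proof bounds the opposite deviation, with $\Delta_k^+$ in place of $\Delta_k^-$. It also applies to $S_1$ and $S_3$ with $t=\ell$.

*Proof for Lemma 6.* Fix $\theta^*\in\Theta$ with $F_\beta(\theta^*)\ge F^*-\lambda$. By (2) and (3), with probability at least $1-Ce^{-u}$ the following hold for all $\theta\in\Theta$ and $\ell<t\le2\ell$:

$$|\hat\pi-\pi|\le9\lambda\pi,\qquad \hat p_{11}(\theta^*)\ge p_{11}(\theta^*)-9\lambda\pi,$$

$$p_{1,t}(\theta^*)\le(1+\lambda)p_1(\theta^*)+8\lambda\pi,$$

$$\hat p_{11}(\theta)\le p_{11}(\theta)+C\varepsilon\pi,\qquad p_{11,t}(\theta)\ge p_{11}(\theta)-C\varepsilon\pi .$$

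If $Q$ is given, both bounds on $\hat p_{11}$ follow from the bound on $\hat\pi$, so $\Delta_k^+$ is not used.

The first three inequalities give $\Phi_{V_t}(\theta^*)\ge F^*/(1+b)-C\lambda$. Since $1/n\le\lambda$, we get $\Phi_{V_t}(\theta_{V_t})\ge\tau$, where $\tau=F^*/(1+b)-C\lambda$ with a larger $C$. If $\tau\le0$, the claim is trivial. Otherwise, the last two inequalities and the bound on $\hat\pi$ give

$$p_{11,t}(\theta_{V_t})\ge\hat p_{11}(\theta_{V_t})-C\varepsilon\pi\ge\tau\big(b\pi+p_{1,t}(\theta_{V_t})\big)-C\varepsilon\pi .$$

The claim follows because $\pi\le(b\pi+p_{1,t}(\theta_{V_t}))/b$. □

*Proof for Lemma 7.* Condition on $S_1$. For $\ell<t\le2\ell$, let $W_t=y_th_t(x_t)=y_t\theta_{V_t}(x_t)$. Given the first $t-1$ examples of $S_2$, its mean is $p_{11}(h_t)$.

Let $\mathcal G_t$ be generated by the multiset of the first $t$ labeled examples of $S_2$, together with all later examples. These $\sigma$-fields increase as $t$ decreases, and $W_t$ is $\mathcal G_{t-1}$-measurable. Given $\mathcal G_t$, the classifier $\theta_{V_t}$ is fixed and $(x_t,y_t)$ is uniform on the multiset. Hence $\mathrm E[W_t\mid\mathcal G_t]=p_{11,t}(\theta_{V_t})$.

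Apply the first inequality of (1) forwards and the second backwards:

$$(e^\lambda-1)\,\ell\,p_{11}(f)\ \ge\ \lambda\sum_tW_t-u\ \ge\ (1-e^{-\lambda})\,\ell\,\bar p_{11}-2u.$$

For $W'_t=h_t(x_t)$, apply the second inequality forwards and the first backwards:

$$(1-e^{-\lambda})\,\ell\,p_1(f)\ \le\ \lambda\sum_tW'_t+u\ \le\ (e^\lambda-1)\,\ell\,\bar p_1+2u.$$

Now use $(e^\lambda-1)/(1-e^{-\lambda})=e^\lambda$, $e^\lambda-1\ge\lambda$ and $1-e^{-\lambda}\ge\lambda/2$. □

*Proof for Lemma 8.* Condition on $S_1$ and $S_2$, and let $B_j=\{f\ge j/\ell\}$. Since $f$ is the average of the indicators of the $B_j$, some $B^*$ among them has $F_\beta(B^*)\ge F_\beta(f)$. By (2), its empirical F-measure on $S_3$ is at least $F_\beta(B^*)-C\lambda$.

It remains to show that no $B_j$ has empirical F-measure above $F_\beta(B_j)+C\lambda$. The sets are nested, so their deviation $\Delta_k^+$ is at most $C/\sqrt k$ by the Dvoretzky–Kiefer–Wolfowitz inequality. By the upper version of (3), every empirical true positive rate is at most $p_{11}(B_j)+C\lambda\pi$.

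For the denominators, suppose first that the sample has Poisson size with mean $\ell$, and let $n(B)$ count its points in $B$. Along $B_\ell\subseteq\dots\subseteq B_1$, the process

$$\exp\{(1-e^{-\lambda})\ell p_1(B)-\lambda n(B)\}$$

is a martingale with mean one. So with probability at least $1-e^{-u}$,

$$n(B_j)/\ell\ge(1-\lambda)p_1(B_j)-8\lambda\pi\quad\text{for all }j.$$

Removing points preserves failure of this event, and the Poisson size is at most $\ell$ with probability at least $1/2$. Hence the failure probability for exactly $\ell$ points is at most $2e^{-u}$.

Together with (2) for the fraction of positives, this shows that every empirical denominator is at least $(1-C\lambda)(b\pi+p_1(B_j))$. The required bound follows. □

*Proof for Theorem 1.* Take $u=\ln(C/\eta)$. If $\varepsilon>c_0$, the bound is trivial for a large enough constant. Otherwise, averaging Lemma 6 over $t$ gives

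$$(1+b)\bar p_{11}\ge(F^*-C\varepsilon)(b\pi+\bar p_1).$$

By Lemma 7, $b\pi+p_1(f)\le(1+C\lambda)(b\pi+\bar p_1)$ and $p_{11}(f)\ge e^{-\lambda}\bar p_{11}-16\lambda\pi$. Thus $F_\beta(f)\ge F^*-C\varepsilon$. Apply Lemma 8. □

For the lower bounds, note that if the negatives have joint measure $\pi N$ on a set $h$, then

$$F_\beta(h)=\frac{(1+b)Q(h)}{b+Q(h)+N(h)}.\tag{4}$$

*Proof for Theorem 2.* Let $X=\{0\}\cup\{\pm e_j:j\ge1\}$, where the $e_j$ are the coordinate vectors, and let $Q$ be concentrated at $0$. Let $\Theta$ consist of the halfspaces $\theta_\sigma=\{x:\langle\sigma,x\rangle\ge0\}$, where $\sigma$ is a sign sequence with finitely many entries $-1$. Every member contains $0$, so both deviations vanish.

Choose $\sigma_1,\dots,\sigma_K$ uniformly at random, and let the negatives be uniform on $\{-\sigma_je_j:j\le K\}$. Then $F^*=1$. The sample reveals at most $n$ signs. Any member of $\Theta$ contains exactly one of $\pm e_j$, so the output contains each unseen negative point independently with probability $1/2$.

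As $K\to\infty$, its false positive rate tends to $1/2$ in probability. Substituting $Q(h)=1$ and $N(h)=(1-\pi)/(2\pi)$ in (4) gives the bound. □

*Proof for Theorem 3.* Theorem 1 shows that (a) implies (b), and (b) clearly implies (c). The final assertion shows that (c) implies (a), so we prove that assertion. Planting an empirical measure is also the device of Gollakota et al. (2023).

Let $L=4b/\Delta$, so that $\pi=1/(1+L)$. Draw $K$ points from $Q$, and let their empirical measure $Q_K$ be the negative distribution. Thus $N=LQ_K$.

We have $\Delta_K^-\ge\Delta$. By the bounded differences inequality, with probability tending to one some $\theta\in\Theta$ has $Q(\theta)-Q_K(\theta)\ge\Delta/2$. For this $\theta$, the denominator in (4) is at most

$$(1+L)Q(\theta)-b\le(1+L-b)Q(\theta).$$

So $F^*\ge(1+b)/(1+L-b)$.

The training set uses at most $n$ of the $K$ points, with indices chosen independently of their values. Given these indices, the training set and the learner's randomness, the other points are still i.i.d. from $Q$. Hence

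$$\mathrm E|Q_K(\hat h)-Q(\hat h)|\le n/K+K^{-1/2}.$$

Expression (4) is Lipschitz in $N(h)$, and it is at most $(1+b)/(1+L+b)$ when $N(h)=LQ(h)$. Letting $K\to\infty$ gives

$$R(n,\pi)\ge\frac{1+b}{1+L-b}-\frac{1+b}{1+L+b}\ge\frac{2b(1+b)}{(1+5b)^2}\,\Delta^2 .\qquad\square$$

**Distributions for Lemma 5 and Theorem 4.** From here on, constants may depend on $\alpha$. Let $L=2b/\alpha$ and $\pi_0=1/(4+3L)$.

Let $N$ be a measure on $X\setminus\{z\}$ of total mass at most $1+5L/4$. Define $P^N$ by giving the positives measure $\pi Q$, giving the negatives measure $\pi N$ away from $z$, and putting the remaining mass on the negative example $(z,0)$. This remaining mass is at least $1/2$.

We may assume that learners never accept $z$, since removing it cannot lower $F_\beta$. Put $F_0=(1+b)/(1+L)$ and $G(h)=b+N(h)-LQ(h)$. By (4),

$$F_0-F_\beta(h)=\frac{F_0\,G(h)}{b+Q(h)+N(h)}.$$

Therefore

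$$cG(h)\le F_0-F_\beta(h)\le CG(h)\quad\text{whenever }G(h)\ge0.\tag{5}$$

For $\theta\in\Theta$ and $0<\gamma\le\alpha/4$, let $N_{\theta,\gamma}$ have the following density with respect to $Q$:

$$\begin{cases}L(1-\gamma)&\text{on }\theta\setminus A,\\ L(1+\gamma)&\text{outside }\theta,\\ L\big(\tfrac12+\gamma Q(\theta\setminus A)/\alpha\big)&\text{on }A.\end{cases}$$

This density lies in $[L/2,5L/4]$, and its value on $A$ is chosen so that $G(\theta)=0$. The density of $LQ-N_{\theta,\gamma}$ is positive on $\theta$ and negative outside, with absolute value between $L\gamma$ and $L$. Thus

$$L\gamma\,Q(h\triangle\theta)\le G(h)\le L\,Q(h\triangle\theta).\tag{6}$$

Let $s=Q(\theta\triangle\theta')$. The densities for $\theta$ and $\theta'$ differ by $2L\gamma$ on $\theta\triangle\theta'$ and by at most $L\gamma s/\alpha$ on $A$. They agree elsewhere. The masses at $(z,0)$ differ by at most $3\pi L\gamma s$. Bounding the Kullback–Leibler divergence by the chi-squared divergence gives

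$$\mathrm{KL}\big(P^{N_{\theta,\gamma}}\,\|\,P^{N_{\theta',\gamma}}\big)\le C\pi\gamma^2\,Q(\theta\triangle\theta').\tag{7}$$

Finally, given $\epsilon\ge R(n,\pi)+m^{-1/2}$, fix a learner with worst-case expected regret at most $2\epsilon$. Under every $P^N$, its regret is at most $8\epsilon$ with probability at least $3/4$.

*Proof for Lemma 5.* Take an $r$-separated family of size $M$ inside a ball of radius $2r$, and let $\gamma=C_1\epsilon/r$.

By (5) and (6), under $P^{N_{\theta,\gamma}}$ a regret of at most $8\epsilon$ implies $Q(\hat h\triangle\theta)\le C\epsilon/\gamma$. This is at most $r/2$ for a suitable constant $C_1$. The requirement $\gamma\le\alpha/4$ holds when $r\ge C_0\epsilon$, with $C_0=\max(1,4C_1/\alpha)$.

The learner therefore identifies $\theta$ within the family with probability at least $3/4$. By Fano's inequality and (7),

$$\tfrac34\ln M\le Cm\gamma^2r+\ln2\le Cm\epsilon^2/r,$$

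where we used $m\epsilon^2\ge1\ge r$.

A maximal $2r$-separated set covers $\Theta$ by balls of radius $2r$. Hence $H(r)\le H(2r)+Cm\epsilon^2/r$. Since $H(r)=0$ for $r\ge1$, summing a geometric series completes the proof. □

*Proof for Theorem 4.* The upper bound follows from Theorem 1. For the lower bound, put $\epsilon=R(n,\pi)+m^{-1/2}$. We show that $\Delta_k^-\le C\epsilon\ln m$. We may assume that $\epsilon$ is below any fixed constant, since $\Delta_k^-\le1$.

Let $J$ be the largest integer with $2^{-J}\ge C_0\epsilon$, and let $r=2^{-J}$. Then $\epsilon\le r\le C\epsilon$ and $J\le C\ln m$. For $0\le j\le J$, let $\Gamma_j$ be a maximal $2^{-j}$-separated subset of $\Theta$. Let $Z=(Z_1,\dots,Z_k)$ be i.i.d. from $Q$, with empirical measure $Q_k$.

Each $\theta\in\Theta$ is within distance $r$ of some $\theta_0\in\Gamma_J$, and then

$$Q(\theta)-Q_k(\theta)\le|Q(\theta_0)-Q_k(\theta_0)|+r+Q_k(\theta_0\setminus\theta).\tag{8}$$

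We bound the first term in (a), and the last term in (b) and (c).

(a) Link each member of $\Gamma_j$ to a member of $\Gamma_{j-1}$ within distance $2^{1-j}$. By Lemma 5, $\ln(2|\Gamma_j|)\le Cm\epsilon^22^j$. Bernstein's maximal inequality bounds the expected largest increment of $Q-Q_k$ along these links by

$$C\sqrt{\frac{2^{-j}\ln(2|\Gamma_j|)}{k}}+C\,\frac{\ln(2|\Gamma_j|)}{k}\le C\epsilon .$$

The single member of $\Gamma_0$ contributes at most $k^{-1/2}\le\epsilon$. Thus

$$\mathrm E\max_{\theta_0\in\Gamma_J}|Q(\theta_0)-Q_k(\theta_0)|\le C\epsilon\ln m.$$

(b) Fix $\theta_0\in\Gamma_J$ and a positive integer $T$. Let $\mathcal E(\theta_0)$ be the event that some $\theta\in\Theta$ within distance $r$ of $\theta_0$ has $Z_i\in\theta_0\setminus\theta$ for at least $T$ indices $i$. On this event, choose such a $\theta$ and a set $I$ of exactly $T$ such indices. For a number $w\le1$ to be chosen, let

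$$N=N_{\theta_0,\alpha/4}+\frac wT\sum_{i\in I}\delta_{Z_i}.$$

Under $P^N$, (6) gives

$$G(h)\ge\frac{L\alpha}4\,Q(h\triangle\theta_0)+\frac wT\,\big|\{i\in I:Z_i\in h\}\big|\quad\text{for every }h.$$

Also $G(\theta)\le Lr$, because $\theta$ avoids the added atoms. By (5), $F^*\ge F_0-Cr$. If the learner has regret at most $8\epsilon$, then (5) gives $G(\hat h)\le C_2r$, where $C_2$ does not depend on $w$.

Choose $w=2C_2r$, which is at most one for small $\epsilon$. Then, with probability at least $3/4$ over training, the set $B=\theta_0\setminus\hat h$ satisfies

$$Q(B)\le C_3r,\qquad|\{i\le k:Z_i\in B\}|\ge T/2.\tag{9}$$

(c) We show that (9) is unlikely, because $B$ depends on few of the $Z_i$. Generate the training set as follows. Each of its $n$ positions is marked independently with probability $\pi w$. A marked position receives $(Z_i,0)$ for a uniformly random $i\in I$. The unmarked positions are drawn from the rest of $P^N$, normalized, which does not depend on $Z$.

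Let $\omega$ consist of the marks, the unmarked examples and the learner's randomness. It is independent of $Z$. The number $s(\omega)$ of marks has mean $mw$, so it is at most $4mw$ with probability at least $3/4$.

Call $(\omega,Z)$ *bad* if $s(\omega)\le4mw$ and some tuple of indices in $\{1,\dots,k\}^{s(\omega)}$, used to fill the marked positions, produces a set $B$ satisfying (9). By (b), for each $Z\in\mathcal E(\theta_0)$ the pair is bad with probability at least $1/2$ over $\omega$.

Now fix $\omega$ with $s(\omega)\le4mw$, and fix one tuple. Given the points indexed by that tuple, $B$ is fixed and the remaining $Z_i$ are i.i.d. from $Q$. A binomial variable is at least $x$ with probability at most $2^{-x}$ when $x$ is at least six times its mean. So (9) has probability at most $2^{4mw-T/2}$, provided that $T/2-4mw\ge6kC_3r$.

There are at most $k^{4mw}$ tuples. By the union bound and Fubini's theorem,

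$$\mathrm P(\mathcal E(\theta_0))\le2\,(2k)^{4mw}\,2^{-T/2}.$$

We have $w\le C\epsilon$, $\ln|\Gamma_J|\le Cm\epsilon$ and $m\epsilon\ge1$. Take $T=\lceil C_4m\epsilon\ln m\rceil$ with $C_4$ large. The condition on $T$ then holds, and the union of the events $\mathcal E(\theta_0)$ has probability at most $1/m$.

The expected supremum of the last term in (8) is therefore at most $T/k+1/m\le C\epsilon\ln m$. Combining this with (a) completes the proof. □

*Proof for Corollary 9.* The boundary of a convex set is $Q$-null. Hence rational polytopes inside a convex set of positive recall approach that recall, and they contain no additional negatives. By (4), they have the same $F^*$ as all closed convex sets.

We use the following known bound, which comes from the entropy estimate of Bronshtein (1976) and chaining with brackets (see Han, 2021). If $Q$ has a bounded density on the unit ball, then $\mathrm E\sup|Q_k(\theta)-Q(\theta)|$ over convex sets is $O(k^{-1/2})$ for $D=2$, and $O(k^{-2/(D+1)})$ for $D\ge4$. Theorem 1 gives the upper bounds.

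For the lower bound, take $J$ disjoint caps of the unit ball, each of volume of order $J^{-(D+1)/(D-1)}$, where $J$ is large. Remove the subsets of caps indexed by a Varshamov–Gilbert code. This gives $e^{cJ}$ closed convex sets that are $cJ^{-2/(D-1)}$-separated.

Thus, for each small $r$, there is a finite $r$-separated class of convex sets whose size has logarithm at least $cr^{-(D-1)/2}$. It has an anchor consisting of the ball of radius $1/2$ and any point outside the unit ball. Its minimax regret is at most that of all convex sets.

Let $\epsilon=R(n,\pi)+m^{-1/2}$, where $R$ refers to all convex sets. We may assume that $\epsilon$ is small. Lemma 5 with $r=C_0\epsilon$ gives $\epsilon^{-(D-1)/2}\le Cm\epsilon$, that is, $\epsilon\ge cm^{-2/(D+1)}$. For $D\ge4$ and large $m$, the term $m^{-1/2}$ is negligible in comparison. □
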